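# Optimality of Description-Length Regularization: An Elementary Account

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery is needed to show that the KL-optimal prior maximizes an accuracy guarantee for description-length regularization? This is the main theorem of Qiu, Ismail, He and Feng (2026), who argue through PAC-Bayesian uniform convergence, an oracle inequality and an asymptotic expansion. We prove it by comparing scores with one deterministic threshold. The proof needs only a binomial tail bound, which we also prove, a union bound and the AM–GM inequality. It establishes the inequality as stated, including a positive entropy term that the original argument obtains through a sign error. It also removes the $o(1)$ and replaces the asymptotic hypothesis with an explicit one that does not involve the prior.

## 1 Introduction

Qiu et al. (2026) explain feedback-free self-improvement in language models as a form of description-length regularization. Their main result, Theorem 5.5, bounds the accuracy of the regularized learner from below and identifies the prior that maximizes the bound. This paper gives a short, complete proof of that result.

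**The Problem (Competing with a Distribution).** A learner sees $N$ labeled samples and maximizes training accuracy minus a penalty determined by a prior $\mathcal P$. Its accuracy is compared with the average accuracy under a distribution $\mathcal Q$. Write $L=\log_2(1/\delta)$. The theorem asserts that, for sufficiently small $\delta$ with $L\gg-\mathrm E_{\mathcal Q}[\log_2\mathcal P]$, with probability at least $1-\delta$,

$$
\alpha(\pi_{\rm SRM})\ \ge\ \mathrm E_{\mathcal Q}[\alpha]-\sqrt{\frac{2L}{N}}+\sqrt{\frac{2+o(1)}{NL}}\,\big(\mathrm H[\mathcal Q]-\mathrm{KL}[\mathcal Q\|\mathcal P]\big). \tag{1}
$$

**The Obstacle (The Sign of the Entropy).** The original calculation (their Appendix D.4) reaches $-\mathrm H-\mathrm{KL}$ and rewrites it as $\mathrm H-\mathrm{KL}$ in its last line. A more careful expansion cannot repair this, because the first inequality of that calculation is already too weak (Example B.1).

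**The Solution (One Threshold).** The right side of (1) does not depend on the sample. We can therefore fix a threshold and a reference policy in advance. The learner falls below the threshold only if the reference policy scores too low or some policy scores above its own accuracy. Both events are controlled by binomial tails. The distribution $\mathcal Q$ enters afterwards, in a linear estimate of the threshold, where $\ln 2<0.7$ leaves enough room for the positive entropy term.

**Contributions.**

1. We prove (1) from first principles, with no PAC-Bayes theorem, two-sided uniform convergence or asymptotic expansion.
2. The same proof gives (1) with $o(1)=0$, simultaneously for all $\mathcal Q$ satisfying $L\ge20\,\mathrm H[\mathcal Q]+9$. The linear dependence on entropy is necessary.

## 2 Related Works

**Coherence Optimization.** Qiu et al. (2026) start from a uniform convergence theorem (their Theorem 5.2), which they support with a PAC-Bayesian proof sketch. They pass to the oracle inequality $\alpha(\pi_{\rm SRM})\ge\max_\pi\{\alpha(\pi)-2\,\mathrm{reg}(\pi)\}$, average over $\mathcal Q$, and expand the square root. We know of no other argument for (1). We keep their averaging step and their use of the cross-entropy identity, and rely on none of their lemmas.

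**Occam Bounds and Complexity Regularization.** Union bounds over short descriptions go back to Blumer et al. (1987). The textbook analysis of structural risk minimization uses a weighted union bound to control all deviations in both directions, and yields the same kind of factor-two oracle inequality (Shalev-Shwartz and Ben-David, 2014, Chapter 7; Sterkenburg, 2026). The closest antecedent of our proof is Barron (1991), who combines a one-sided weighted union bound with a separate deviation bound for a fixed comparator. Similar splits appear in Bartlett, Boucheron and Lugosi (2002) and Zhu and Srebro (2025). Our probabilistic step is an instance of this classical idea. What we add is that its constants, after a single linearization, already give (1).

**Binomial Tails.** Lemma 4.1 is due to Okamoto (1959), following Chernoff (1952), and is a special case of Hoeffding (1963). The change-of-measure proof included here is standard.

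## 3 Defining the Regularized Learner

We use the setting of Qiu et al. A finite set $\mathcal A$ of behaviors is partitioned into a family $\mathcal S$ of contexts. A *d-policy* $\pi$ selects one behavior $\pi(s)\in s$ from each context. Given distributions $\mathcal F$ on contexts and $\mathcal D$ on d-policies, the *accuracy* of $\pi$ is

$$\alpha(\pi)=\Pr_{s\sim\mathcal F,\ \pi^*\sim\mathcal D}[\pi(s)=\pi^*(s)].$$

The samples $(s_n,a_n)_{n=1}^N$ are independent copies of $(s,\pi^*(s))$, and $\alpha_{\rm train}(\pi)$ is the fraction of them with $\pi(s_n)=a_n$. The only property of this model that we use is

$$N\alpha_{\rm train}(\pi)\sim\mathrm{Bin}(N,\alpha(\pi))\quad\text{for each fixed }\pi.$$

**Definition 3.1 (Description-Length Regularization).** Fix $\delta\in(0,1)$ and a prior $\mathcal P$ on d-policies. Put $L=\log_2(1/\delta)$ and $\ell(\pi)=-\log_2\mathcal P(\pi)$. The *penalty* and the *score* of $\pi$ are

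$$
\mathrm{reg}(\pi)=\sqrt{\frac{2\ell(\pi)+\log_2e+L}{2N}},\qquad J(\pi)=\alpha_{\rm train}(\pi)-\mathrm{reg}(\pi).
$$

The learner returns any maximizer $\pi_{\rm SRM}$ of $J$.

Policies of prior mass zero have score $-\infty$ and are never returned. Entropy and divergence are measured in bits, so that $\mathrm E_{\mathcal Q}[\ell]=\mathrm H[\mathcal Q]+\mathrm{KL}[\mathcal Q\|\mathcal P]$.

## 4 Optimality of Description-Length Regularization

### 4.1 The Threshold Argument

**Lemma 4.1 (Binomial Tails).** *If $X\sim\mathrm{Bin}(N,p)$ and $t>0$, then each of the events $X/N\ge p+t$ and $X/N\le p-t$ has probability at most $e^{-2Nt^2}$.*

*Proof.* By symmetry it suffices to treat the first event. Put $q=p+t$. We may assume $p>0$ and $q\le1$, since otherwise the probability is zero. A binary string with $k\ge Nq$ ones has probability $w(x)=x^k(1-x)^{N-k}$ under bias $x$. For $p<x<q$,

$$(\ln w)'(x)=\frac{k-Nx}{x(1-x)}\ge4N(q-x).$$

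Integrating gives $w(p)\le e^{-2Nt^2}w(q)$. Sum over all such strings, whose total probability under bias $q$ is at most $1$. ∎

**Theorem 4.2 (Optimality, Explicit Form).** *For any prior $\mathcal P$, with probability at least $1-\delta$, every distribution $\mathcal Q$ with $L\ge20\,\mathrm H[\mathcal Q]+9$ satisfies*

$$
\alpha(\pi_{\rm SRM})\ \ge\ \mathrm E_{\mathcal Q}[\alpha]-\sqrt{\frac{2L}{N}}+\sqrt{\frac{2}{NL}}\,\big(\mathrm H[\mathcal Q]-\mathrm{KL}[\mathcal Q\|\mathcal P]\big). \tag{2}
$$

*For $\mathcal Q=\mathcal D^\beta$, the normalized $\beta$-th power of $\mathcal D$ with $\beta>0$, this bound is maximized within any family of priors by a prior minimizing $\mathrm{KL}[\mathcal D^\beta\|\mathcal P]$.*

*Proof.* Let $\rho$ maximize $\alpha-\mathrm{reg}$, and define the deterministic quantities

$$t=\sqrt{\frac{\ln(2/\delta)}{2N}},\qquad \tau=\alpha(\rho)-\mathrm{reg}(\rho)-t.$$

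**The learner reaches the threshold.** Suppose $\alpha(\pi_{\rm SRM})<\tau$. Then either $J(\rho)<\tau$, or $J(\pi_{\rm SRM})\ge J(\rho)\ge\tau>\alpha(\pi_{\rm SRM})$. By Lemma 4.1 and $e^{-x}\le2^{-x}$ for $x\ge0$,

$$
\begin{aligned}
\Pr[\alpha(\pi_{\rm SRM})<\tau]
&\le\Pr[J(\rho)<\tau]+\sum_\pi\Pr[J(\pi)>\alpha(\pi)]\\
&\le e^{-2Nt^2}+\sum_\pi e^{-2N\,\mathrm{reg}(\pi)^2}
\le\frac\delta2+\frac\delta e\sum_\pi\mathcal P(\pi)^2<\delta .
\end{aligned} \tag{3}
$$

**The threshold is at least the bound.** Write $H=\mathrm H[\mathcal Q]$, $K=\mathrm{KL}[\mathcal Q\|\mathcal P]$ and $u=1/\sqrt{2NL}$. If $K=\infty$ there is nothing to prove. AM–GM gives $\sqrt{x/(2N)}\le u(x+L)/2$ for $x\ge0$. Since $\log_2e\le2$ and $\ln(2/\delta)\le0.7(L+1)$,

$$\mathrm{reg}(\pi)\le u\,(L+\ell(\pi)+1),\qquad t\le u\,(0.85L+0.35).$$

A maximum is at least an average, so

$$
\tau\ \ge\ \mathrm E_{\mathcal Q}[\alpha-\mathrm{reg}]-t\ \ge\ \mathrm E_{\mathcal Q}[\alpha]-u\,(1.85L+H+K+1.35). \tag{4}
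$$

The right side of (2) equals $\mathrm E_{\mathcal Q}[\alpha]-u(2L-2H+2K)$. The right side of (4) exceeds it by

$$u\,\big(0.15\,(L-20H-9)+K\big)\ \ge\ 0.$$

This proves (2). The prior enters its right side only through $K$, with a negative coefficient, which proves the last assertion. ∎

### 4.2 Recovering the Asymptotic Statement

Since $H\le\mathrm E_{\mathcal Q}[\ell]$, the hypothesis of Qiu et al. implies ours. For instance, $\delta\le2^{-18}$ and $L\ge40\,\mathrm E_{\mathcal Q}[\ell]$ suffice. Theorem 4.2 therefore contains both assertions of their Theorem 5.5, with the $o(1)$ equal to zero.

Our hypothesis does not mention $\mathcal P$. A single value of $\delta$ thus makes (2) valid for each prior being compared, however far that prior is from $\mathcal Q$.

**Remark 4.3 (Other Choices of the $o(1)$).** The conclusion does not depend on taking the $o(1)$ to be zero. If it has absolute value at most $1$, the last coefficient in (1) is $cu$ with $1\le c\le2.5$. The right side of (4) then exceeds that of (1) by

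$$u\,\big(0.15L-(1+c)H+(c-1)K-1.35\big),$$

which is nonnegative when $L\ge24H+9$.

**Remark 4.4 (The Oracle Inequality).** Inequalities (3) and (4) hold for every $\delta\in(0,1)$ and every $\mathcal Q$. Since $t\le\mathrm{reg}(\pi)$ for all $\pi$, we also have $\tau\ge\max_\pi\{\alpha(\pi)-2\,\mathrm{reg}(\pi)\}$. So (3) recovers the oracle inequality of the original argument as well.

**The scope of the optimality claim.** Qiu et al. caution that optimizing a lower bound need not optimize accuracy, and the proof makes this concrete. When $L\ge20(H+K)+9$, the same subtraction shows that (2) remains true with $-K$ replaced by $+K$. The ranking of priors is therefore a property of the chosen bound. The sharper bound (4) ranks priors in the same order as (2).

## 5 Conclusion

The main theorem of Qiu et al. is true as stated. It follows from one probability estimate, (3), and one linear estimate, (4), of the same threshold.

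### Limitations and Future Work

The techniques are classical, and we claim no new concentration inequality. The constants $20$ and $9$ are not optimized, and the best coefficient of $\mathrm H[\mathcal Q]$ lies between $1$ and $20$. We do not address whether the KL-optimal prior maximizes actual accuracy, or the average-case conjecture of Qiu et al.

## A Frequently Asked Questions

The proof of Theorem 4.2 does not depend on either appendix.

### What if one ground-truth policy labels every sample?

Condition on that policy $\pi^*$ and measure accuracy against it. Training counts are again binomial, so the proof applies unchanged, including to $\mathcal Q=\mathcal D^\beta$.

One cannot combine a shared $\pi^*$ with accuracy averaged over $\mathcal D$, because (1) is then false. Take one context $\{a,b\}$ with $\mathcal D(a)=2/3$, a uniform prior, and $\mathcal Q$ concentrated on $a$. With probability $1/3$, every label is $b$ and the learner has averaged accuracy $1/3$. For any fixed $\delta$, however, the right side of (1) tends to $2/3$ as $N\to\infty$.

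### Could a proof avoid using $\ln 2<1$?

Some use of the base is unavoidable. With natural logarithms throughout, statement (1) is false (Example B.2).

## B Examples on the Necessity of the Hypotheses

**Example B.1 (Uniform Labels).** Take one context with $M\ge2$ behaviors, and let $\mathcal D$, $\mathcal P$ and $\mathcal Q$ be uniform. Every policy has accuracy $1/M$, while $H=\log_2M$ and $K=0$. Inequality (2) reads $0\ge2u(H-L)$, so it requires $L\ge H$.

In the same example,

$$\max_\pi\{\alpha(\pi)-2\,\mathrm{reg}(\pi)\}<\frac1M-\sqrt{\frac{2L}N},$$

whereas the right side of (1) exceeds $1/M-\sqrt{2L/N}$. Hence no lower estimate of the factor-two oracle bound can yield (1).

**Example B.2 (Natural Logarithms).** In this example only, use natural logarithms in $L$, $\mathrm{reg}$, $H$ and $K$. Take a context $\{a,b\}$ carrying all the mass of $\mathcal F$, and a second context with $M=\lceil e^{\sqrt L}\rceil$ behaviors. Let the label be $a$ with probability $(1+g)/2$, where

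$$g=\sqrt{2/N}\,\big(\sqrt L-\tfrac12\big).$$

Let $\mathcal P$ be uniform on all $2M$ policies and $\mathcal Q$ uniform on the $M$ policies choosing $a$. As $L\to\infty$ we have $H=\sqrt L+o(1)$ and $K=\ln2$, so $L\gg H+K$. The right side of (1) is

$$\frac{1+g}2-\sqrt{2/N}\,\big(\sqrt L-1+o(1)\big).$$

For large $L$, this exceeds the accuracy $(1-g)/2$ of any policy choosing $b$.

The penalty is constant, so the learner chooses $b$ whenever $b$ is the strict majority label. For fixed $L$ and $N\to\infty$, the central limit theorem shows that the probability of this event tends to

$$\Phi\big(-\sqrt2(\sqrt L-\tfrac12)\big)=\exp\big(-L+\sqrt L-O(\ln L)\big),$$

where $\Phi$ is the standard normal distribution function. For large $L$ this is greater than $e^{-L}=\delta$, so (1) fails.
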